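# A SHARP MULTIPLIER RULE FOR DISCRETE PARAMETER STOCHASTIC CONTROL WITH ARBITRARY FIXED INFORMATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_0,\xi_0,\dots,\xi_{k-1}$ be given random vectors, and let a control $u=(u_0,\dots,u_{k-1})$ generate the path $X=X(u)=(X_0,\dots,X_k)$ by

$$X_{i+1}=X_i+f_i(X_i,u_i,\xi_i). \tag{1.1}$$

Each $u_i$ must be measurable over a given σ-algebra $\mathscr B_i$. The $\mathscr B_i$ do not depend on the control. Otherwise they are arbitrary, and they need not increase with $i$. With

$$\varphi_j(u)=Eg_j(X,EX),\qquad j=0,\dots,N, \tag{1.2}$$

the problem is to minimize $\varphi_0$ subject to

$$\varphi_j\le 0\quad(1\le j\le N_1),\qquad \varphi_j=0\quad(N_1<j\le N). \tag{1.3}$$

The $f_i$ are Borel, and $g=(g_0,\dots,g_N)$ is jointly measurable and may also depend on $\omega$. Running costs are included by enlarging the state. A free initial state is treated as one more control, applied before the others.

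Kushner's Theorem 3.1 in [10] gives, for smooth data, multipliers for which the Lagrangian does not decrease to first order along $\hat u+\varepsilon w$, where $\hat u$ is a local solution. It does not compare $\hat u$ with distant controls. For that purpose [10] assumes directional convexity. Constraints on probabilities are left unresolved in Section 3.5 of that paper.

Later maximum principles for smooth or convex problems include [1], [2]. Multipliers for convex problems with partially ordered information are obtained in [5], and optimality of each decision separately is a classical condition in team theory [16]. Nonconvex constrained problems have been treated by showing that the attainable expectations form a convex set, either through atomlessness [6], [9] or by mixing controls [15], [17]. That method needs the stages to coordinate their switches between controls. For general information the attainable set is not convex; see [18].

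This paper determines which comparisons with distant controls remain valid for general information. Take controls $v^1,\dots,v^m$ and put $v^0=\hat u$. For $a\in\{0,\dots,m\}^k$, let $v[a]$ be the control which uses $v_i^{a_i}$ at stage $i$. If $\ell$ is the Lagrangian integrand, consider the inequalities

$$E\sum_{a\ne0}\pi_a\,\{\ell(v[a])-\ell(\hat u)\}\ge0, \tag{1.4}$$

with bounded random weights $\pi_a$. Minimality of the Lagrangian over one stage, or over any group of stages, has this form. We prove the following.

(i) The weights which can be produced to first order by switching on rare events form a closed convex cone $T_m$, whatever the $\mathscr B_i$ (Theorem 3.1).

(ii) A single multiplier satisfies Kushner's inequality and also (1.4), for all $m$ and all $\pi\in T_m$ (Theorem 4.1). Besides differentiability at $\hat u$, this requires continuity at the controls $v[a]$. If only (1.4) is wanted and $g$ does not involve $EX$, integrability is the only hypothesis on $f_i$ and $g$. Exact probability constraints are then allowed.

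(iii) For every weight outside $T_m$, (1.4) fails for all multipliers in some problem with polynomial data and compact convex control sets (Theorem 4.2).

(iv) The cone is computed when each stage observes a linear function of a vector with a density (Theorem 5.1), and when each stage observes one of its coordinates without being told which (Theorem 6.1). For example, if the controller remembers the last $d$ terms of a noise sequence with a joint density, the Lagrangian is minimized over any $d$ consecutive stages at once. This can fail for $d+1$ stages.

We know of no earlier result which identifies the valid inequalities (1.4) for arbitrary σ-algebras. Information which depends on the control, as in Section 4 of [10], is not treated.

Section 2 collects the tools. Section 3 constructs the cone, Section 4 proves the multiplier rule and its converse, and Sections 5 and 6 contain the two computations.

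## 2. Mathematical background

Throughout, $|\cdot|$ is the maximum norm and $\chi$ denotes an indicator. A prime on a vector or matrix denotes the transpose.

2.1. *Two known theorems.* By Lyapunov's theorem [11], a finite atomless measure with values in $R^d$ takes the value $\varepsilon$ times its total mass on some set, for each $\varepsilon\in[0,1]$.

Let $Q$ be the standard normal law on $R^n$, and write $x_J=\Pi_Jx$ for the orthogonal projection on a subspace $J$. Suppose that the Euclidean operator norm of $\Pi_J\Pi_{J'}$ is at most $\rho\in(0,1)$. If the Borel sets $B$ and $B'$ depend only on $x_J$ and $x_{J'}$, respectively, then

$$Q(B\cap B')\le[Q(B)Q(B')]^{1/(1+\rho)}. \tag{2.1}$$

This is Hölder's inequality combined with Nelson's hypercontractive bound from $L_{1+\rho}$ to $L_{1+1/\rho}$ [13].

2.2. *A separation lemma.* Let $\hat\varphi\in R^{N+1}$ satisfy (1.3). A *multiplier* is a vector $\lambda$ with $|\lambda|=1$, with $\lambda_j\ge0$ for $0\le j\le N_1$, and with $\lambda_j\hat\varphi_j=0$ for $1\le j\le N_1$. The following is a standard argument of the type used by Neustadt [14].

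LEMMA 2.1. *For small $\varepsilon>0$, let $\Phi_\varepsilon:[0,1]^n\to R^{N+1}$ be continuous, with $\Phi_\varepsilon(y)=\hat\varphi+\varepsilon Zy+o(\varepsilon)$ uniformly in $y$, for a matrix $Z$. Suppose that no value of $\Phi_\varepsilon$ satisfies (1.3) and has zeroth coordinate less than $\hat\varphi_0$. Then $\lambda'Z\ge0$ for some multiplier $\lambda$.*

PROOF. Discard the inactive constraints, which stay satisfied for small $\varepsilon$. Let $C$ be the convex cone of vectors $Zy+q$, where $y\ge0$, $q_j\ge0$ for $j\le N_1$, and $q_j=0$ for $j>N_1$. If $C$ is not the whole space, a unit vector which is nonnegative on $C$ is the required multiplier.

Otherwise, take a simplex $\Sigma\subset R^{N-N_1}$ with $0$ in its interior. For each vertex $z$, represent $(-1,\dots,-1,z)$ as an element of $C$. Interpolating and scaling, we get $\kappa>0$ and an affine map $y:\Sigma\to[0,1]^n$ such that $(Zy(z))_j\le-\kappa$ for $j\le N_1$, while the remaining coordinates of $Zy(z)$ form $\kappa z$.

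Let $\Phi^*_\varepsilon$ denote the last $N-N_1$ coordinates of $\Phi_\varepsilon$. The map $z\mapsto z-\Phi_\varepsilon^*(y(z))/(\kappa\varepsilon)$ is continuous and uniformly $o(1)$. For small $\varepsilon$ it therefore has a fixed point in $\Sigma$, by Brouwer's theorem. At that point the equalities hold and all other coordinates have strictly decreased, a contradiction. *Q.E.D.*

## 3. A first order convex approximation for arbitrary σ-algebras

This section involves only the probability space and the $\mathscr B_i$.

3.1. *Definitions.* Let $A=\{0,\dots,m\}^k$, ordered coordinatewise. A *switching rule* is an $A$ valued random variable $\sigma$ whose $i$th coordinate is $\mathscr B_i$ measurable for each $i$. An *array* is a family $c=(c_a)_{a\in A}$ of integrable random vectors of the same finite dimension. A *rate* is a family $\pi=(\pi_a)_{a\neq0}$ of bounded real random variables. Put

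$$\pi(c)=E\sum_{a\ne0}\pi_a(c_a-c_0).$$

DEFINITION 3.1. *A rate $\pi$ belongs to $T_m$ if, for each bounded array $c$ and each $\eta>0$, there are a switching rule $\sigma$ and an $\varepsilon\in(0,\eta)$ such that*

$$|E(c_\sigma-c_0)-\varepsilon\pi(c)|\le\eta\varepsilon. \tag{3.1}$$

Testing with indicators shows that such rates are nonnegative. The definition asks for (3.1) only along some values of $\varepsilon$, and puts no restriction on the events used for switching. Contingent cones of this kind are not convex for general sets.

3.2. *Conditional distribution functions.* For a switching rule $\sigma$, let $F^\sigma=(\chi\{\sigma\le b\})_{b\in A}$. Let $\mathscr P$ be the weak\* closure of the set of all $F^\sigma$ in $(L_\infty)^A$. It is compact, and it contains $1=F^0$. Such weak limits of decision rules are familiar from games with incomplete information [12].

Products and exponentials will be taken coordinatewise. The maximum $\sigma\vee\tau$ of two switching rules is a switching rule, and $F^{\sigma\vee\tau}=F^\sigma F^\tau$. Since multiplication is separately weak\* continuous,

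$$F,G\in\mathscr P\quad\text{implies}\quad FG\in\mathscr P. \tag{3.2}$$

Each array has a unique representation $c_a=\sum_{b\ge a}c^\flat_b$, because this system is triangular. Define

$$\langle F,c\rangle=E\sum_bF_bc_b^\flat,\qquad \Lambda_b=\sum_{a\not\le b}\pi_a .$$

Then $\langle F^\sigma,c\rangle=Ec_\sigma$ and $\langle\Lambda,c\rangle=-\pi(c)$. If $\Lambda^j$ corresponds to $\pi^j$, it follows that

$$\Big\langle \exp\Big(-\sum_{j=1}^r t_j\Lambda^j\Big),c\Big\rangle=Ec_0+\sum_{j=1}^rt_j\pi^j(c)+O(|t|^2) \tag{3.3}$$

as $t\to0$, uniformly for $c$ in bounded subsets of $L_1$.

For $\pi\ge0$, $e^{-\Lambda}$ is the max-infinitely divisible distribution function with exponent measure $\pi$, in the sense of [3]. The next proof adapts the flow invariance argument of Nagumo and Brezis [4] to the weak\* topology. Its conclusion is analogous to the convexity of the tangent wedge of a closed subsemigroup of a Lie group [8].

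THEOREM 3.1. *For a rate $\pi$, the following are equivalent:*

(a) *$\pi\in T_m$;*

(b) *$e^{-t\Lambda}\in\mathscr P$ for all $t\ge0$;*

(c) *for every array $c$, every $\eta>0$, and all sufficiently small $\varepsilon>0$, some switching rule satisfies (3.1).*

*The set $T_m$ is a weak\* closed convex cone.*

PROOF. Clearly (c) implies (a). By (3.3) and the definition of $\mathscr P$, (b) implies (c).

Assume (a). Fix $t>0$, $\eta>0$ and a bounded array $c$. The function

$$\Psi(s,F)=\langle Fe^{-(t-s)\Lambda},c\rangle$$

is continuous on $[0,t]\times\mathscr P$, since it is weak\* continuous in $F$ and uniformly Lipschitz in $s$. Hence the set of pairs satisfying

$$|\Psi(s,F)-\Psi(0,1)|\le\eta s \tag{3.4}$$

is compact. It contains $(0,1)$. Choose a member $(s,F)$ with $s$ maximal, and suppose that $s<t$.

Let $\tilde c$ be the bounded array for which $\langle G,\tilde c\rangle=\langle GFe^{-(t-s)\Lambda},c\rangle$ for all $G$. For any switching rule $\sigma$ and $0<\varepsilon<t-s$,

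$$\begin{aligned}\Psi(s+\varepsilon,FF^\sigma)-\Psi(s,F)&=\langle F^\sigma e^{\varepsilon\Lambda}-1,\tilde c\rangle\\&=E(\tilde c_\sigma-\tilde c_0)-\varepsilon\pi(\tilde c)+O(\varepsilon P\{\sigma\ne0\}+\varepsilon^2).\end{aligned}$$

Apply Definition 3.1 to the array $(\tilde c_a,\chi\{a\ne0\})$. It gives arbitrarily small $\varepsilon$, and corresponding $\sigma$, for which $P\{\sigma\ne0\}=O(\varepsilon)$ and the last expression has norm at most $\eta\varepsilon$. By (3.2), the pair $(s+\varepsilon,FF^\sigma)$ lies in $[0,t]\times\mathscr P$, and it satisfies (3.4). This contradicts maximality.

Thus $s=t$, and $|\langle F-e^{-t\Lambda},c\rangle|\le\eta t$. Bounded arrays determine the weak\* topology on norm bounded sets, so (b) follows.

Finally, (b) and (3.2) show that $T_m$ is a convex cone. It is weak\* closed directly by Definition 3.1. *Q.E.D.*

3.3. *Continuous families of switching rules.* Equality constraints require switching rules which depend continuously on parameters.

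LEMMA 3.1. *Let $\pi^1,\dots,\pi^r\in T_m$, let $\mathscr C$ be a set of arrays which is compact in $L_1$, and let $\delta>0$. There are switching rules $\sigma(t)$, $t\in[0,1]^r$, continuous in probability, such that*

$$\Big|Ec_{\sigma(t)}-\Big\langle\exp\Big(-\sum_jt_j\Lambda^j\Big),c\Big\rangle\Big|\le\delta\qquad\text{for all } t \text{ and all } c\in\mathscr C. \tag{3.5}$$

PROOF. Both terms are linear in $c$, with uniformly bounded norms on $L_1$. By stacking a finite net of bounded arrays, we may assume that $\mathscr C$ consists of one bounded array $c$.

Let $\Omega_i\in\mathscr B_i$ be the complement of the union of the atoms of $\mathscr B_i$. Let $b\in A$ have $i$th coordinate $0$ and all other coordinates $m$, so that $F_b^\sigma=\chi\{\sigma_i=0\}$. If $C$ is an atom of $\mathscr B_i$, then $E\chi_CF_b$ is $0$ or $P(C)$ for every $F\in\mathscr P$. By Theorem 3.1 and continuity in $s$,

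$$e^{-s\Lambda^j_b}=1\quad\text{almost surely off }\Omega_i,\qquad s\ge0. \tag{3.6}$$

Thus, if $F^\sigma\to e^{-s\Lambda^j}$ along a net, then $P(\{\sigma_i\ne0\}\setminus\Omega_i)\to0$. We may therefore approximate $e^{-s\Lambda^j}$ by rules with $\sigma_i=0$ off $\Omega_i$ for each $i$.

Put $\kappa=1+\max_j\|\Lambda_0^j\|_\infty$, and fix an integer $n$. Choose rules $\sigma^{j\nu}$ of the kind just described, for $1\le j\le r$ and $1\le\nu\le n$, such that $P\{\sigma^{j\nu}\ne0\}\le\kappa/n$ and

$$\Big|\Big\langle\prod_{(j,\nu)\in D}F^{\sigma^{j\nu}}-\prod_{(j,\nu)\in D}e^{-\Lambda^j/n},\,c\Big\rangle\Big|\le\frac\delta2 \tag{3.7}$$

for every set $D$ of pairs. To do this, replace the $rn$ exponential factors one at a time. Each replacement is subject to finitely many weak\* open conditions, all satisfied by the factor being replaced. For the probability bound, note that $P\{\sigma\neq0\}=1-EF_0^\sigma$.

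Let $\theta_i$ be a $\mathscr B_i$ measurable variable in $(0,1)$ whose distribution on $\Omega_i$ has no atoms. Define

$$\sigma_i(t)=\max_{j,\nu}\ \sigma_i^{j\nu}\,\chi\{\nu-1+\theta_i\le nt_j\}.$$

These are switching rules, continuous in probability. Outside an event of probability at most $r\kappa/n$, $\sigma(t)$ is the maximum of the $\sigma^{j\nu}$ with $\nu\le nt_j$. Replacing $t_j$ by $\lfloor nt_j\rfloor/n$ changes the exponential in (3.5) by $O(1/n)$. By (3.7), the left side of (3.5) is at most $\delta/2+O(1/n)$, uniformly in $t$. Take $n$ large. *Q.E.D.*

## 4. The multiplier rule and its converse

4.1. *The admissible controls.* A control is *admissible* if $u_i\in\tilde U_i$ for each $i$, where $\tilde U_i$ is a given set of $\mathscr B_i$ measurable random vectors. We require only that $\tilde U_i$ be closed under pasting: if $u_i,v_i\in\tilde U_i$ and $B\in\mathscr B_i$, then $\chi_Bu_i+(1-\chi_B)v_i\in\tilde U_i$. For example, $\tilde U_i$ may consist of the elements of $L_p(\mathscr B_i)$ with values in an arbitrary set $U_i$.

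Let $\|X\|$ be the sum of the $L_p$ norms of the coordinates of $X$. The exponent $p\in[1,\infty)$ may vary with the coordinate. An admissible $\hat u$ satisfying (1.3) is a *local solution* if it minimizes $\varphi_0$ among the admissible $u$ which satisfy (1.3) and have $\|X(u)-X(\hat u)\|$ sufficiently small. Write $\hat X=X(\hat u)$ and $\hat e=E\hat X$.

4.2. *Assumptions and notation.* Fix a set $K$ of directions and a set $V$ of admissible controls. Either may be empty. For finite lists $w^1,\dots,w^n\in K$ and $v^1,\dots,v^m\in V$, also possibly empty, and for $\beta\ge0$ in $R^n$, put

$$v^0(\beta)=\hat u+\sum_j\beta_jw^j.$$

Let $v[a,\beta]$ be the control $v[a]$ formed with $v^0(\beta)$ in place of $\hat u$, and let $X[a,\beta]$ be its path. The last two assumptions below are made for all such lists.

ASSUMPTION 4.1. *For admissible $u$, $\|X(u)\|<\infty$, and $g(X(u),e)$ is integrable for each $e$.*

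ASSUMPTION 4.2. *The control $v^0(\beta)$ is admissible for small $\beta$. For each $a$, the variables $X[a,\beta]$ and $g(X[a,\beta],e)$ are continuous in $(\beta,e)$ near $(0,\hat e)$, for the norms $\|\cdot\|$ and $L_1$, respectively.*

ASSUMPTION 4.3. *There are a matrix $M$ and vectors $d_1(w),d_2(w)$, $w\in K$, such that*

$$\begin{aligned}EX[0,\beta]&=\hat e+\sum_j\beta_jd_1(w^j)+o(|\beta|),\\ Eg(X[0,\beta],e)&=\varphi(\hat u)+\sum_j\beta_jd_2(w^j)+M(e-\hat e)+o(|\beta|+|e-\hat e|).\end{aligned}$$

Thus $Dw=d_2(w)+Md_1(w)$ is the derivative of $\varphi$ in the direction $w$. For a multiplier $\lambda$ at $\varphi(\hat u)$, define the Lagrangian integrand

$$\ell(u)=\lambda'\{g(X(u),\hat e)+MX(u)\}. \tag{4.1}$$

Only the dependence on the mean has been linearized, as in [15].

THEOREM 4.1. *Let $\hat u$ be a local solution, and let Assumptions 4.1 to 4.3 hold. There is a multiplier $\lambda$ such that*

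$$\lambda'Dw\ge0\qquad\text{for all }w\in K, \tag{4.2}$$

*and such that, for all $m$, all $v^1,\dots,v^m\in V$ and all $\pi\in T_m$,*

$$E\sum_{a\ne0}\pi_a\{\ell(v[a])-\ell(\hat u)\}\ge0. \tag{4.3}$$

PROOF. The multipliers form a compact set, and each inequality defines a closed subset. So it suffices to satisfy finitely many of them. Concatenate the lists which occur. A rate which is relabelled for a longer list, and extended by zero, still satisfies Definition 3.1. We may therefore consider directions $w^1,\dots,w^n$, one list $v^1,\dots,v^m$, and rates $\pi^1,\dots,\pi^r\in T_m$.

For $(\beta,e)$ in a small compact neighborhood of $(0,\hat e)$, with $\beta\geq0$, the arrays

$$c_a(\beta,e)=\big(X[a,\beta],\ g(X[a,\beta],e),\ \chi\{a\ne0\}\big)$$

form a compact set in $L_1$. For small $\varepsilon$, apply Lemma 3.1 with $\delta=\varepsilon^2$, and define

$$u^\varepsilon(y)=v[\sigma(\varepsilon t),\varepsilon\beta],\qquad y=(\beta,t)\in[0,1]^{n+r}.$$

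This control is admissible by pasting. Since (1.1) is solved separately for each $\omega$, its path is $X[\sigma(\varepsilon t),\varepsilon\beta]$. By (3.3) and (3.5),

$$Ec_{\sigma(\varepsilon t)}(\varepsilon\beta,e)=Ec_0(\varepsilon\beta,e)+\varepsilon\sum_jt_j\pi^j(c(\varepsilon\beta,e))+O(\varepsilon^2). \tag{4.4}$$

This estimate and the following ones are uniform in $y$ and $e$.

The third component of (4.4) gives $P\{\sigma(\varepsilon t)\ne0\}=O(\varepsilon)$. Because the exponents are finite,

$$\|X(u^\varepsilon(y))-\hat X\|\le\sum_a\|X[a,\varepsilon\beta]-X[a,0]\|+\sum_a\big\|\chi\{\sigma(\varepsilon t)\ne0\}(X[a,0]-\hat X)\big\|\to0. \tag{4.5}$$

The first component gives, for $e^\varepsilon(y)=EX(u^\varepsilon(y))$,

$$e^\varepsilon(y)=\hat e+\varepsilon\sum_j\beta_jd_1(w^j)+\varepsilon\sum_jt_j\pi^j(X[\cdot,0])+o(\varepsilon).$$

Substitute $e=e^\varepsilon(y)$ in the second component. With $G_a=g(X[a,0],\hat e)+MX[a,0]$, Assumptions 4.2 and 4.3 yield

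$$\varphi(u^\varepsilon(y))=\varphi(\hat u)+\varepsilon\sum_j\beta_jDw^j+\varepsilon\sum_jt_j\pi^j(G)+o(\varepsilon). \tag{4.6}$$

The function $Ec_{\sigma(\varepsilon t)}(\varepsilon\beta,e)$ is jointly continuous in $(y,e)$, since $c$ is continuous in $L_1$ and $\sigma$ is continuous in probability. Hence $e^\varepsilon(y)$ and $\varphi(u^\varepsilon(y))$ are continuous in $y$.

By (4.5), (4.6) and local optimality, Lemma 2.1 applies. It gives a multiplier with $\lambda'Dw^j\ge0$ and $\lambda'\pi^j(G)\ge0$ for all $j$. These are the required inequalities. *Q.E.D.*

4.3. *Relation with Kushner's theorem.* If $V$ is empty, the proof uses only that $X[0,\beta]\to\hat X$, and that $\varphi(v^0(\beta))$ is continuous near $0$ and differentiable at $0$. These facts follow from the hypotheses of [10], as shown in Section 3.4 there. Theorem 3.1 of [10] is this case, and (4.2) is its inequality (3.19) with the opposite sign convention.

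Here is a smooth setting in which one may take $V$ to be all admissible controls and $K=V-\hat u$.

(i) The controls are the elements of $L_p(\mathscr B_i)$ with values in convex sets $U_i$, and $X_0$ and $f_i(0,0,\xi_i)$ are in $L_p$.

(ii) Each $f_i$ is continuously differentiable in $(x,u)$, with derivatives bounded by a variable $\kappa_i(\xi_i)\in L_p$. Either $\kappa_i$ is constant, or $\xi_i$ is independent of the σ-algebra generated by $X_0$, the earlier $\xi_j$, and $\mathscr B_0,\dots,\mathscr B_i$.

(iii) The function $g$ is continuously differentiable, with $|g|+|g_e|\le C(1+|x|+|e|)^p$ and $|g_x|\le C(1+|x|+|e|)^{p-1}$.

Induction on $i$ bounds $X[a,\beta]$ and its derivative in $\beta$, for small $\beta$, by one variable in $L_p$. Dominated convergence then gives Assumptions 4.1 to 4.3, with $M=E\hat g_e$. Hats denote evaluation along the solution. Let $M_i$ be the block of $M$ corresponding to $EX_i$, and put

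$$p_k=-(\hat g_{x_k}+M_k)'\lambda,\qquad p_i=(I+\hat f_{i,x})'p_{i+1}-(\hat g_{x_i}+M_i)'\lambda .$$

Summation by parts gives $\lambda'Dw=-\sum_iEp_{i+1}'\hat f_{i,u}w_i$. Restricting $w_i$ to events of $\mathscr B_i$, we obtain Kushner's condition

$$E[p_{i+1}'\hat f_{i,u}\mid\mathscr B_i]\,(u_i-\hat u_i)\le0,\qquad u_i\in\tilde U_i .$$

Theorem 4.1 adds (4.3), with the same multiplier and the same notion of local solution.

At the other extreme, let $K$ be empty and let $g$ not depend on $e$. Assumptions 4.2 and 4.3 then hold automatically, with $M=0$ and any $V$. In particular, the constraint $P\{X_i\notin\Gamma\text{ for some }i\}\le\alpha$ is allowed for any Borel set $\Gamma$. Note, however, that (3.6) gives $T_m=\{0\}$ when all the $\mathscr B_i$ are purely atomic. Then (4.3) is vacuous.

4.4. *The cone cannot be enlarged.*

THEOREM 4.2. *Let $\pi$ be a rate which is not in $T_m$. There is a problem with the same σ-algebras, with a global solution $\hat u$ and admissible controls $v^1,\dots,v^m$, for which (4.3) fails for every multiplier. The control sets are simplices, the dynamics are linear, and all constraints are inequalities. The function $g$ does not depend on $e$, and is a polynomial in $x$ with bounded random coefficients.*

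PROOF. There are a bounded array $c$ with $c_0=0$ and an $\eta>0$ such that, with $z=\pi(c)$,

$$|Ec_\sigma-\varepsilon z|>\eta\varepsilon\qquad\text{for all }\sigma\text{ and all }\varepsilon\in(0,\eta). \tag{4.7}$$

Taking $\sigma=0$ shows that $z\ne0$. Choose a linear functional $\tau$ with $\tau(z)=1$, and define

$$\psi_0(y)=-\tau(y),\qquad \psi_j^\pm(y)=\pm\{y_j-\tau(y)z_j\}-\eta\tau(y),\qquad\psi_*(y)=\tau(y)-\eta/2 .$$

First consider minimizing $\psi_0(Ec_\sigma)$ over switching rules, with all the other $\psi(Ec_\sigma)$ required to be nonpositive. If $y=Ec_\sigma$ is feasible, then $0\le\tau(y)\le\eta/2$ and $|y-\tau(y)z|\le\eta\tau(y)$. By (4.7), $\tau(y)=0$. Hence $\sigma=0$ is a global solution.

Now let each $U_i$ be the simplex of probability vectors $(u_i^0,\dots,u_i^m)$, and let the state record the controls used so far. For each of the functions $\psi$, take as the corresponding component of $g$

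$$\psi\Big(\sum_ac_a\prod_iu_i^{a_i}\Big)+R\sum_i\Big(1-\sum_j(u_i^j)^2\Big).$$

Round $u_i$ to the vertex indexed by its first largest coordinate. This preserves measurability over $\mathscr B_i$. It moves $u_i$ by at most $1-\max_ju_i^j\le1-\sum_j(u_i^j)^2$. The first term above is Lipschitz, uniformly in $\omega$. So, for large $R$, rounding increases no component of $g$.

Vertex valued controls are the same as switching rules. Hence the control $\hat u$ which always uses vertex $0$ is a global solution. Let $v^j$ always use vertex $j$. The constraint $\psi_*$ is inactive, so its multiplier vanishes. The left side of (4.3) is therefore

$$\lambda_0\psi_0(z)+\sum_{j,\pm}\lambda_j^\pm\psi^\pm_j(z)=-\lambda_0-\eta\sum_{j,\pm}\lambda_j^\pm<0 .$$

*Q.E.D.*

## 5. A maximum principle for linear observations

In this section and the next, $V$ consists of all admissible controls. The principles obtained compare values of the Lagrangian itself, rather than of a linearized Hamiltonian.

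5.1. *An estimate for exceptional sets.* Let $\zeta$ be a random vector in $R^n$ with density $h$ relative to $Q$. Suppose that $\mathscr B_i$ is generated by a vector $Y_i$, which has density $h_i$ relative to the standard normal law $Q_i$ on its own space. Every switching rule has the form $\sigma_i=s_i(Y_i)$, with $s_i$ Borel. Write

$$\mu(s)=\sum_iQ_i\{s_i\ne0\},\qquad\bar c=\max_a|c_a| .$$

LEMMA 5.1. *Let $c$ be a real array with $c_0=0$, and let $C$ be a positive constant. Suppose that, for each $\delta>0$ and each $s$ with $\mu(s)$ sufficiently small, there is a Borel set $W$ such that $Q(W)\le\delta\mu(s)$ and*

$$Ec_\sigma\ge-C\,E[\bar c;\ \sigma\ne0,\ \zeta\in W]. \tag{5.1}$$

*Then $\pi(c)\ge0$ for all $\pi\in T_m$.*

PROOF. We may set $s_i=0$ where $h_i=0$, since this changes $\sigma$ only on a null set. Then $\mu(s)=E\sum_i\chi\{\sigma_i\ne0\}/h_i(Y_i)$, and $E[1/h_i(Y_i)]\le1$. Put

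$$z_R=\bar c\,\chi\{\bar c>R\text{ or }h(\zeta)>R\},\qquad\kappa=\sum_a\|\pi_a\|_\infty .$$

Apply Theorem 3.1(c) to the integrable array

$$\Big(c_a,\ \sum_i\chi\{a_i\ne0\}/h_i(Y_i),\ z_R\,\chi\{a\ne0\}\Big).$$

It gives switching rules for which, as $\varepsilon\to0$,

$$Ec_\sigma=\varepsilon\pi(c)+o(\varepsilon),\qquad\mu(s)\le\varepsilon k\kappa+o(\varepsilon),\qquad E[z_R;\sigma\ne0]\le\varepsilon\kappa Ez_R+o(\varepsilon).$$

The expectation on the right of (5.1) is at most $R^2Q(W)+E[z_R;\sigma\ne0]$. Therefore $\pi(c)\ge-C\kappa(R^2k\delta+Ez_R)$. Let $\delta\to0$, and then $R\to\infty$. *Q.E.D.*

5.2. *The cone.* Let $Y_i=\zeta_{H_i}$, where the $H_i$ are arbitrary subspaces of $R^n$. This covers any linear functions of $\zeta$, and observation noise may be included among its coordinates. Call a nonempty set $S$ of stages *linked* if $\bigcap_{i\in S}H_i\ne\{0\}$. Call a switching rule *linked* if it is zero or vanishes at all stages outside some linked set. Let $\pi^\sigma$ be the rate $(\chi\{\sigma=a\})_{a\ne0}$.

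THEOREM 5.1. *Let $\zeta$ have a density and let $Y_i=\zeta_{H_i}$. Then $T_m$ is the weak\* closed convex cone generated by the $\pi^\sigma$ with $\sigma$ linked. Condition (4.3) is equivalent to*

$$E\ell(u)\ge E\ell(\hat u) \tag{5.2}$$

*for every admissible $u$ which agrees with $\hat u$ outside a linked set of stages. If a nonempty set $S$ is not linked, there is a problem with a global solution at which no multiplier satisfies (5.2) for all $u$ agreeing with $\hat u$ outside $S$.*

PROOF. Let $\sigma$ vanish outside a linked set $S$, and take $y\ne0$ in $\bigcap_{i\in S}H_i$. The variable $y'\zeta$ has no atoms, and is $\mathscr B_i$ measurable for each $i\in S$. Lyapunov's theorem gives an event $B$, determined by $y'\zeta$, with $E\chi_B(c_\sigma-c_0)=\varepsilon\pi^\sigma(c)$. Since $\chi_B\sigma$ is a switching rule, $\pi^\sigma\in T_m$. By Theorem 3.1, the generated cone lies in $T_m$.

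For the reverse inclusion, let $c$ be a real array with $c_0=0$ and $Ec_\tau\ge0$ for all linked rules $\tau$. By the Hahn–Banach theorem, it suffices to verify the hypothesis of Lemma 5.1. We shall split a rare switch according to the smallest part of the data which makes it likely. Conditioning on partial data to raise the probability of an event is an idea from the theory of thresholds; compare Bourgain's appendix to [7].

Let $\mathscr L$ consist of $\{0\}$ and all intersections of the $H_i$. It has at most $2^k$ members. For $J,J'\in\mathscr L$, the orthogonal complements of $J\cap J'$ in $J$ and in $J'$ meet only at $0$. So there is one $\rho<1$ for which (2.1) applies to all these pairs of complements. Write $2/(1+\rho)=1+\gamma$, with $\gamma>0$. Given $\delta\in(0,1)$, define $\delta_0<\dots<\delta_n$ by

$$\delta_n=\delta,\qquad\delta_r^\gamma=\delta\,\delta_{r+1}^{1+\gamma}.$$

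Let $\sigma_i=s_i(Y_i)$, and let $B$ be the set of $x$ for which some $s_i(x_{H_i})\ne0$. Then $Q(B)\le\mu(s)$. Suppose that $Q(B)<\delta_0$. For $J\in\mathscr L$, put

$$q_J(x)=\int\chi_B(x_J+y_{J^\perp})\,Q(dy),$$

which is a version of $Q(B\mid x_J)$. Call $J$ *heavy* at $x$ if $q_J(x)\ge\delta_{\dim J}$. Let $B_J$ be the set where $J$ is heavy and no member of $\mathscr L$ properly contained in $J$ is heavy. The set $B_J$ depends only on $x_J$, and $B_{\{0\}}$ is empty.

Let $J\ne J'$. If one contains the other, then $B_J\cap B_{J'}$ is empty. Otherwise, put $J_0=J\cap J'$ and $r=\dim J_0$. Both $B_J$ and $B_{J'}$ lie in $\{q_{J_0}<\delta_r\}$. By Markov's inequality, each has conditional probability at most $q_{J_0}/\delta_{r+1}$ given $x_{J_0}$. Applying (2.1) with $x_{J_0}$ fixed,

$$Q(B_J\cap B_{J'}\mid x_{J_0})\le(q_{J_0}/\delta_{r+1})^{1+\gamma}\,\chi\{q_{J_0}<\delta_r\}\le\delta q_{J_0}.$$

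Hence the set $W$ of points lying in two or more of the $B_J$ satisfies

$$Q(W)\le4^k\delta\,Q(B). \tag{5.3}$$

For $J\ne\{0\}$, define $\tau_i^J=\sigma_i\chi_{B_J}(\zeta)$ if $J\subset H_i$, and $\tau_i^J=0$ otherwise. This is a linked switching rule.

If $\sigma_i\ne0$, then $q_{H_i}(\zeta)=1$. Thus $H_i$ is heavy, and it contains some $J$ with $\zeta\in B_J$. When $\zeta\notin W$, this $J$ is the same for all $i$ with $\sigma_i\neq0$. In that case $\tau^J=\sigma$ and the other rules vanish. When $\sigma=0$, they all vanish. Consequently

$$\Big|c_\sigma-\sum_Jc_{\tau^J}\Big|\le2^k\bar c\,\chi\{\sigma\ne0,\ \zeta\in W\}. \tag{5.4}$$

Since $Ec_{\tau^J}\ge0$ and $\delta$ is arbitrary, (5.3) and (5.4) verify the hypothesis of Lemma 5.1. This identifies $T_m$.

The left side of (4.3) is linear and weak\* continuous in $\pi$. For $\pi=\pi^\sigma$, (4.3) is (5.2) with $u=v[\sigma]$. Every $u$ allowed in (5.2) arises in this way with $m=1$. This proves the equivalence.

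Finally, let $S$ not be linked, take $m=1$, and let $a$ be the indicator vector of $S$. Every generator has $\pi_a=0$. So the rate which equals $1$ at $a$ and $0$ elsewhere is not in $T_1$, and Theorem 4.2 applies. *Q.E.D.*

EXAMPLE 5.1. Let $\zeta_{-d},\dots,\zeta_{k-2}$ have a joint density, and let $Y_i=(\zeta_{i-d},\dots,\zeta_{i-1})$. A set $S$ is linked exactly when $\max S-\min S<d$. Under the assumptions of Theorem 4.1, one multiplier makes $\hat u$ a global minimizer of $E\ell$ over each block of $d$ consecutive stages. If $k>d$, the same assertion for $d+1$ stages is false in general.

5.3. *Remark on sufficiency.* Suppose that $\zeta$ is standard normal, and that $g$ is bounded and independent of $e$. Let $\hat u$ be feasible. Suppose that, for a multiplier with $\lambda_0>0$ and some $\kappa>0$, (5.2) holds with $\kappa P\{u\ne\hat u\}$ added on the right.

For any admissible $u$, apply (5.3) and (5.4) with $v^1=u$, $\sigma_i=\chi\{u_i\ne\hat u_i\}$, and

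$$c_a=\ell(v[a])-\ell(\hat u)-\kappa\chi\{a\ne0\}.$$

They give $E\ell(u)-E\ell(\hat u)\ge(\kappa-C\delta)P\{u\ne\hat u\}$ whenever $P\{u\ne\hat u\}<\delta_0$, with $C$ independent of $u$ and $\delta$. Thus $\hat u$ is strictly better than every feasible $u$ for which $P\{u\ne\hat u\}$ is positive and sufficiently small.

## 6. A maximum principle when the source of an observation is unknown

The rule (4.3) does not always reduce to minimization over groups of stages. Let $\zeta=(\zeta_1,\dots,\zeta_n)$ have a density, and let $Y_i=\zeta_{\nu_i}$, where the $\nu_i$ are arbitrary random indices. Stage $i$ sees only the number $Y_i$, as when measurements arrive with random delays and no time stamps. Each $Y_i$ has a density, so Section 5.1 applies.

For a Borel map $s:R\to A$, let $s^{(j)}$ be the random element of $A$ with coordinates $s_i(\zeta_j)\chi\{\nu_i=j\}$. Define the rate

$$\pi^s_a=\sum_j\chi\{s^{(j)}=a\}.$$

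For an admissible $v$, let $v^{(j)}$ use $v_i$ when $\nu_i=j$, and $\hat u_i$ otherwise. The control $v^{(j)}$ need not be admissible, but $\ell(v^{(j)})$ is defined by (1.1) and (4.1), and is integrable.

THEOREM 6.1. *For this information, $T_m$ is the weak\* closed convex cone generated by the $\pi^s$. Condition (4.3) is equivalent to*

$$\sum_{j=1}^nE\{\ell(v^{(j)})-\ell(\hat u)\}\ge0\qquad\text{for all admissible }v. \tag{6.1}$$

PROOF. Let $c_0=0$ and $\sigma_i=s_i(Y_i)$. Then $\sigma=\sum_js^{(j)}$. Let $W$ be the set of points of $R^n$ with at least two coordinates in $\{s\ne0\}$. If $\sigma=0$, all the $s^{(j)}$ vanish. If $\zeta\notin W$, at most one of them is nonzero. Hence

$$|Ec_\sigma-\pi^s(c)|\le(n+1)E[\bar c;\ \sigma\ne0,\ \zeta\in W],\qquad Q(W)\le n^2\mu(s)^2. \tag{6.2}$$

If $c$ is real and $\pi^s(c)\ge0$ for all $s$, then (6.2) verifies the hypothesis of Lemma 5.1. By the Hahn–Banach theorem, $T_m$ lies in the generated cone.

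Conversely, fix $s$, a bounded array $c$ with $c_0=0$, and $R>0$. Let $Q_*$ be the standard normal law on the line. The vector measure

$$B\mapsto\Big(\pi^{\chi_Bs}(c),\ Q_*(B),\ \sum_jP\{\zeta_j\in B,\ h(\zeta)>R\}\Big)$$

on the Borel sets of the line is atomless. By Lyapunov's theorem, choose $B$ on which it takes $\varepsilon$ times its total mass. For the set $W$ belonging to $\chi_Bs$,

$$P\{\zeta\in W\}\le Rn^2\varepsilon^2+n\varepsilon P\{h(\zeta)>R\}.$$

Take $R$ large and then $\varepsilon$ small. Applied to $\chi_Bs$, (6.2) gives (3.1) for $\pi^s$. By Theorem 3.1, the generated cone lies in $T_m$.

For $\pi=\pi^s$, (4.3) is (6.1) with $v=v[\sigma]$. Every admissible $v$ arises with $m=1$ and $s\equiv(1,\dots,1)$. The equivalence follows by linearity and weak\* continuity. *Q.E.D.*

EXAMPLE 6.1. Let $k=n=2$, and let $\zeta$ be standard normal. Let $\nu_0=1$, and let $\nu_1$ be independent of $\zeta$ and equally likely to be $1$ or $2$. Minimize

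$$E(u_0+u_1-5u_0u_1),\qquad 0\le u_i\le1,$$

with no other constraints. The control $\hat u=0$ satisfies Kushner's condition, and it is optimal for each stage separately. For $v=(1,1)$, however, the left side of (6.1) is $(-3+1+1)/2<0$. So $\hat u$ is not a local solution.

Joint minimization of the Lagrangian over the two stages is not a necessary condition for this information. Indeed, every generator of $T_1$ satisfies $E\pi_{(1,1)}\le E\pi_{(1,0)}$. The rate equal to $1$ at $(1,1)$ and $0$ elsewhere is therefore outside $T_1$, and Theorem 4.2 applies. Thus (6.1) lies strictly between optimality of the separate stages and their joint optimality.
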